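# Slow weights of the generalized viscosity implicit rule in Hilbert spaces: the exponent 23/30 and a sharp dimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized viscosity implicit rule of Ke and Ma is studied with a constant weight $s\in(0,1]$ and parameters $\alpha_n=a/(n+a)$, where $a(1-\theta)\ge2$ and $\theta$ is the coefficient of the contraction. Its limit is independent of $s$, but its order of convergence is not. Suppose that one weight has order at least $p\in(0,1]$ on a given problem. We prove that almost every weight then has order at least $23p/30$. For $3p/4\le q\le23p/30$, the weights of order at most $q$ form a set of Hausdorff dimension at most $(8q-6p)/(17p-22q)$. Both bounds are attained by firmly nonexpansive mappings of $\ell^2$. In particular, the midpoint rule can have error $O(1/n)$ while every other constant weight has order at most $23/30$.

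**MSC:** 47H09; 47J25; 28A78

**Keywords:** viscosity; generalized implicit rule; nonexpansive mapping; order of convergence; lower bound; Hausdorff dimension

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The mapping $T:C\to C$ is nonexpansive, its fixed point set $F(T)$ is nonempty, and $f:C\to C$ is a contraction with coefficient $\theta\in[0,1)$. We write $x^*$ for the unique solution of $x^*=P_{F(T)}f(x^*)$. A mapping $T$ is firmly nonexpansive if $2T-I$ is nonexpansive.

Moudafi [1] introduced the viscosity method for computing $x^*$ in 2000, and Xu *et al.* [2] combined it with the implicit midpoint rule in 2015. Ke and Ma [3] then replaced the midpoint by a weighted mean.

**Theorem 1.1** [3] *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and let $\{s_n\}\subset(0,1)$ be nondecreasing. For any $x_1\in C$, the sequence*

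$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(s_nx_n+(1-s_n)x_{n+1}\big)\tag{1.1}$$

*converges strongly to $x^*$.*

All weights thus give the same limit. We ask how far this can be strengthened to a statement about speed: if one weight is fast on a given problem, how many others can be slow? We always take

$$\alpha_n=\frac a{n+a},\qquad a(1-\theta)\ge2,\qquad s_n\equiv s\in(0,1].\tag{1.2}$$

The case $s=1$ is the explicit method, whose convergence is proved in [4]. Parameters of this size are the standard choice for an $O(1/n)$ residual [5]. Denote the iterates by $x_n^s$, with a common initial point $x_1$, and define the *order* of the weight $s$ by

$$\operatorname{ord}(s)=\sup\big\{\lambda\in[0,1]:\|x_n^s-x^*\|=O(n^{-\lambda})\big\}.$$

The answer is given by the strictly increasing function

$$Q(D)=\frac{6+17D}{8+22D}\quad(0\le D\le1),\qquad Q(0)=\frac34,\quad Q(1)=\frac{23}{30}.$$

If some weight $s_0$ has order at least $p>0$, then almost every weight has order at least $pQ(1)$, and the weights of order at most $pQ(D)$ form a set of Hausdorff dimension at most $D$. Conversely, for any set $E$ of upper box dimension at most $D$, there is a problem in $\ell^2$ on which $s_0$ has order $p$ and every weight in $E\setminus\{s_0\}$ has order at most $pQ(D)$.

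Earlier quantitative results for viscosity and Halpern iterations concern the residual $\|x_n-Tx_n\|$ [5–7], metastability [8], or the error under an additional error bound [9]. The closest comparison results are those of Suzuki [10] and Song and Liu [11], who relate a general contraction to a constant one, and of Aibinu and Kim [12], who compare the two schemes proposed in [3]. We know of no earlier estimate for the size of the set of slow weights.

Several ideas are borrowed. Comparing two orbits at different times is classical in nonlinear semigroup theory [13]. Lemma 2.4 is in the spirit of velocity averaging [14], and the passage from integral estimates to exceptional sets follows Kaufman [15]. Prescribing orbits and then extending the mapping goes back to Genel and Lindenstrauss [16]; see also [17].

Section 2 contains an averaging lemma and a matching positive definite function. Section 3 proves the estimate and its sharpness. Section 4 treats random weights, systems of variational inequalities and $K$-mappings.

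## 2 Preliminaries

We write $A\lesssim B$ or $A=O(B)$ for a bound with a constant factor, and $A\asymp B$ for a two-sided bound. With $u_n=f(x_n)$, the rule (1.1)–(1.2) reads

$$T\hat x_n=x_{n+1}+\frac an(x_{n+1}-u_n),\qquad \hat x_n=sx_n+(1-s)x_{n+1}.\tag{2.1}$$

The contraction principle determines $x_{n+1}$ uniquely. Part (2) of the first lemma is a version of Chung's lemma [18].

**Lemma 2.1** *Let $s,t\in(0,1]$ and $a(1-\theta)\ge2$.*

(1) *If $\{x_n\}$ satisfies (2.1) with data $(s,u_n)$ and $\{y_n\}$ satisfies it with data $(t,v_n)$, then $e_n=\|x_n-y_n\|$ obeys*

$$\Big(t+\frac an\Big)e_{n+1}\le te_n+\frac an\|u_n-v_n\|+|s-t|\,\|x_{n+1}-x_n\|.\tag{2.2}$$

(2) *If $e_n,K\ge0$, $\lambda\in[0,1]$ and $(t+a/n)e_{n+1}\le(t+\theta a/n)e_n+Kn^{-1-\lambda}$ for $n\ge1$, then $e_n\le(1+a)(e_1+K)n^{-\lambda}$.*

*Proof* Part (1) follows from nonexpansiveness and the identity

$$\hat x_n-\hat y_n=t(x_n-y_n)+(1-t)(x_{n+1}-y_{n+1})+(s-t)(x_n-x_{n+1}).$$

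For (2), put $g_n=a(1-\theta)/(tn+a)\in[2/(n+a),1]$. Then $e_{n+1}\le(1-g_n)e_n+\frac12g_nKn^{-\lambda}$. Induction gives $e_n\le(1+a)(e_1+K)(n+a)^{-\lambda}$. □

Consequently $x_n^s$ is continuous in $s$ and bounded uniformly in $(n,s)$. Also, $\operatorname{ord}(s)$ is a Borel function that does not depend on $x_1$.

**Lemma 2.2** (Minty [19]) *Suppose that $(A_i,B_i)\in H\times H$ and $\langle A_i-A_j,B_i-B_j\rangle\ge0$ for all $i,j$. Then there is a firmly nonexpansive $T:H\to H$ with $T(A_i+B_i)=B_i$ for all $i$.*

**Definition 2.1** For $0<D\le1$, a *$D$-measure* is a Borel probability measure $\nu$ with compact support in $(0,1]$ such that $\nu(J)\lesssim|J|^D$ for all intervals $J$.

**Lemma 2.3** (Frostman; see [20, Theorem 8.8]) *A Borel subset of $(0,1]$ of Hausdorff dimension greater than $D>0$ carries a $D$-measure.*

Next we show that a one-sided bound on correlations makes averages smoother. For functions of a real variable $\tau$, let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to $L^2(\mathbb R;H)$, and put $(U_hX)(\tau)=X(\tau+h)$.

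**Lemma 2.4** *Let $\nu$ be a $D$-measure, $0<\gamma<3D/(1+3D)$ and $0<\ell\le1$. On its support, let $s\mapsto X_s\in W^{1,2}(\mathbb R;H)$ and $s\mapsto m_s$ be continuous, with $m_s\ge\|X_s\|_2^2+\ell^2\|X_s'\|_2^2$. Suppose that $K_{st}(h)=\langle X_s,U_hX_t\rangle_2$ satisfies*

$$(s-t)K_{st}'(h)\le(m_s+m_t)(1+h^2/\ell^2)\qquad(s>t,\ |h|\le1).$$

*Then, for $|h|\le\ell$ and $Z\in L^2(\mathbb R;H)$,*

$$\int|\langle U_hX_s-X_s,Z\rangle_2|\,d\nu(s)\lesssim\ell^{\gamma/6}\Big(\int m_s\,d\nu\Big)^{1/2}\|Z\|_2,$$

*with a constant depending only on $\nu$, $D$ and $\gamma$.*

*Proof* Consider the Marchaud fractional derivative

$$\mathcal LX=\int_0^\infty(X-U_{-h}X)h^{-1-\gamma}\,dh.$$

Its Fourier multiplier is a positive multiple of $(i\omega)^\gamma$. Let $r=s-t>0$ and $m=m_s+m_t$. The difference $K_{st}(0)-K_{st}(-h)$ is at most $m\min\{1,h/\ell\}$ for $h>0$, and at most $m(h+h^3/\ell^2)/r$ for $0<h\le1$.

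If $r\le\ell$, use the first bound for all $h$. If $r>\ell$, use the second for $h\le(\ell^2r)^{1/3}$ and the first for larger $h$. In both cases,

$$\langle X_s,\mathcal LX_t\rangle_2\lesssim(m_s+m_t)\big(\ell^2(s-t)\big)^{-\gamma/3}.\tag{2.3}$$

Let $\sigma$ be the increasing quantile function of $\nu$. It maps Lebesgue measure on $(0,1)$ to $\nu$, and $\sigma(\xi)-\sigma(\eta)\gtrsim(\xi-\eta)^{1/D}$ for $\xi>\eta$. Given a Borel set $B$, put $G(\xi)=1_B(\sigma(\xi))X_{\sigma(\xi)}$ on $(0,1)$ and $G=0$ elsewhere.

The assumption on $\gamma$ allows us to choose $\beta$ with $\gamma/(3D)<\beta<1-\gamma$. By (2.3) and the lower bound on $\beta$,

$$\mathcal E:=\iint_{\xi>\eta}(\xi-\eta)^{\beta-1}e^{-(\xi-\eta)}\langle G(\xi),\mathcal LG(\eta)\rangle_2\,d\xi\,d\eta\lesssim\ell^{-2\gamma/3}\int m_s\,d\nu.$$

Complexify $H$ and apply Plancherel's theorem in $(\xi,\tau)$. The multiplier of this quadratic form is a positive multiple of $(1+i\lambda)^{-\beta}(i\omega)^\gamma$. Its argument has modulus at most $(\beta+\gamma)\pi/2<\pi/2$. Taking real parts gives

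$$\mathcal E\gtrsim\iint|1+i\lambda|^{-\beta}|\omega|^\gamma\|\widehat G(\lambda,\omega)\|^2\,d\lambda\,d\omega.$$

Put $Y=\int_BX_s\,d\nu=\int1_{(0,1)}(\xi)G(\xi)\,d\xi$. Since $\beta<1$, the integral $\int|1+i\lambda|^\beta|\widehat{1_{(0,1)}}(\lambda)|^2d\lambda$ is finite. Parseval's identity and the Cauchy–Schwarz inequality therefore yield $\int|\omega|^\gamma\|\widehat Y(\omega)\|^2d\omega\lesssim\mathcal E$. As $|e^{i\omega h}-1|^2\le4|\omega h|^\gamma$, we obtain

$$\|U_hY-Y\|_2^2\lesssim\ell^{\gamma/3}\int m_s\,d\nu\qquad(|h|\le\ell).$$

Apply this to the two sets $B$ on which $\langle U_hX_s-X_s,Z\rangle_2$ is positive and negative, respectively. □

The examples use a function for which the two angles in this proof add up to slightly more than $\pi/2$. All complex powers are principal.

**Lemma 2.5** *Let $\beta,\gamma>0$, $\beta+\gamma=1$ and $0<\kappa<\gamma$. The function*

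$$k(\rho,h)=\operatorname{Re}\Big[\big((1+i\rho)^\beta+(1+ih)^\gamma\big)^{-\kappa}\Big]$$

*is smooth and positive definite on $\mathbb R^2$, and $|\partial_hk|\lesssim|1+ih|^{-1}$. Moreover, there is $c>0$ such that*

$$-\partial_hk(\rho,h)\gtrsim|1+ih|^{-\beta}\rho^{-\beta(1+\kappa)}\quad\text{if }\rho>0\text{ and }|1+ih|^\gamma\le c\rho^\beta.\tag{2.4}$$

*Proof* Put $\psi=(1+i\rho)^\beta+(1+ih)^\gamma$, so that $\operatorname{Re}\psi\gtrsim|1+ih|^\gamma$. For $\lambda>0$, the functions $e^{-\lambda z^\beta}$ and $e^{-\lambda z^\gamma}$ are Laplace transforms of probability measures on $[0,\infty)$ [21, Section XIII.6]. Hence $e^{-\lambda\psi}$ is positive definite. So are $\psi^{-\kappa}=\Gamma(\kappa)^{-1}\int_0^\infty e^{-\lambda\psi}\lambda^{\kappa-1}d\lambda$ and its real part.

The bound on $|\partial_hk|$ follows from

$$-\partial_hk=\kappa\gamma\operatorname{Re}\big[i(1+ih)^{-\beta}\psi^{-1-\kappa}\big].$$

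In the region of (2.4) we have $\psi=(i\rho)^\beta(1+O(c))$. The argument of $i(1+ih)^{-\beta}(i\rho)^{-\beta(1+\kappa)}$ lies in

$$\Big[\tfrac\pi2(1-2\beta-\beta\kappa),\ \tfrac\pi2(1-\beta\kappa)\Big]\subset\Big(-\tfrac\pi2,\tfrac\pi2\Big).$$

This proves (2.4) for small $c$. □

## 3 Main results

**Theorem 3.1** *Assume (1.2), and suppose that $\operatorname{ord}(s_0)\ge p>0$ for some $s_0\in(0,1]$. Let $\nu$ be a $D$-measure. Then*

$$\int\sup_{n\ge1}n^{2q}\|x_n^s-x^*\|^2\,d\nu(s)<\infty\qquad\text{for every }0<q<pQ(D).$$

*In particular, $\operatorname{ord}(s)\ge pQ(D)$ for $\nu$-almost every $s$.*

*Proof* Translate so that $x^*=0$. After decreasing $p$ slightly, we may assume that $p<1$ and $\|x_n^{s_0}\|\lesssim n^{-p}$. The number $\frac12+\frac3{12-\gamma}$ equals $Q(D)$ at $\gamma=3D/(1+3D)$. We can therefore fix $0<\gamma<3D/(1+3D)$ with

$$q<p\Big(\frac12+\frac3{12-\gamma}\Big).\tag{3.1}$$

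All weights below lie in an interval $[s_*,1]$, with $s_*>0$, that contains $s_0$ and the support of $\nu$. Implicit constants are independent of the weights and of all time variables.

**Step 1.** We reduce to a constant contraction, as in [10].

Let $u=f(0)$. Let $y_n^s$ be generated from $x_1$ by (2.1) with $u_n\equiv u$, and put $e_n=\|x_n^s-y_n^s\|$. We have

$$\|f(x_n^s)-u\|\le\theta\|x_n^s\|\le\theta e_n+\theta\|y_n^s\|.$$

Lemma 2.1, used with each of these two bounds, gives $\sup_nn^\lambda\|x_n^s\|\asymp\sup_nn^\lambda\|y_n^s\|$ for $0\le\lambda\le1$. We may thus assume that $f\equiv u$.

**Step 2.** We prove that, uniformly in $s$,

$$\|x_n^s\|^2+|\langle u,x_n^s\rangle|+n^2\|x_{n+1}^s-x_n^s\|^2\lesssim n^{-p}.\tag{3.2}$$

We begin with a discrete form of the velocity inequality in [7, Lemma 2.2]. Omit the superscript $s$ and put

$$d_n=x_{n+1}-x_n,\qquad b_n=n(n+1)\|d_n\|^2,\qquad\zeta_n=2\langle u,x_n\rangle-\|x_n\|^2.$$

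For $n\ge2$ we have $\hat x_n-\hat x_{n-1}=sd_{n-1}+(1-s)d_n$, while (2.1) gives

$$T\hat x_n-T\hat x_{n-1}=d_n+\frac a2\Big(\frac1n+\frac1{n-1}\Big)d_n-\frac a{n(n-1)}\Big(\frac{x_n+x_{n+1}}2-u\Big).$$

Nonexpansiveness, convexity of $\|\cdot\|^2$ and the inequality $\|d+e\|^2\ge\|d\|^2+2\langle d,e\rangle$ imply

$$\Big(s+\frac{2a}n\Big)\|d_n\|^2\le s\|d_{n-1}\|^2+\frac a{n(n-1)}(\zeta_n-\zeta_{n+1}).$$

Since $a\ge2s$, the numbers $E_n=sb_n+a\zeta_{n+1}$ satisfy

$$E_n+\frac{2n-4}{n(n+1)}sb_n\le E_{n-1}.$$

Suppose that

$$a|\zeta_{n+1}|\le\tfrac14sb_n+O(n^{-p}).\tag{3.3}$$

Then $(1+\frac3{2n})E_n\le E_{n-1}+O(n^{-1-p})$ for large $n$, and induction gives $E_n\lesssim n^{-p}$. Thus (3.3) implies $b_n+|\zeta_{n+1}|\lesssim n^{-p}$.

Condition (3.3) holds for $s_0$, so $\|x_{n+1}^{s_0}-x_n^{s_0}\|\lesssim n^{-1-p/2}$. Comparing $s$ with $s_0$ by Lemma 2.1, we find $\|x_n^s\|\lesssim n^{-p/2}$ for every $s$.

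For $m=2n$ and for $m=\lfloor n/2\rfloor$, it follows that

$$n(I-T)\hat x_n^s=au+O\big(\sqrt{b_n}+n^{-p/2}\big),\qquad n(I-T)\hat x_m^{s_0}=\frac nmau+O(n^{-p/2}).$$

The mapping $I-T$ is monotone. Therefore

$$\Big(\frac nm-1\Big)\langle u,\hat x_n^s-\hat x_m^{s_0}\rangle\lesssim n^{-p/2}\sqrt{b_n}+n^{-p}.$$

The factor $n/m-1$ is $-1/2$ for the first choice of $m$ and at least $1$ for the second. Also $\|\hat x_n^s-x_{n+1}^s\|\le\sqrt{b_n}/n$. Hence $|\zeta_{n+1}|\lesssim n^{-p/2}\sqrt{b_n}+n^{-p}$. This gives (3.3) for every $s$, and (3.2) follows.

**Step 3.** We compare two weights at two different times.

For $n\le e^\tau<n+1$, define

$$x^s(\tau)=x_n^s+(e^\tau-n)(x_{n+1}^s-x_n^s),\qquad\hat x^s(\tau)=\hat x_n^s.$$

Put $x^s(\tau)=x_1$ for $\tau<0$, and let $\varepsilon_\tau=e^{-p\tau}$. For almost every real $\tau$,

$$\|x^s(\tau)\|^2+\|\dot x^s(\tau)\|^2+|\langle u,x^s(\tau)\rangle|+\|x^{s_0}(\tau)\|\lesssim\varepsilon_\tau.\tag{3.4}$$

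For $|h|\le1$, write $x=x^s(\tau)$, $y=x^t(\tau+h)$ and $\Phi=\frac s2\|x\|^2-s\langle x,y\rangle+\frac t2\|y\|^2$. We claim that

$$\partial_\tau\Phi+\tfrac32\|x-y\|^2+(s-t)\partial_h\langle x,y\rangle\le ah\langle u,x-y\rangle+O(\varepsilon_\tau h^2+\varepsilon_\tau^2).\tag{3.5}$$

For $\tau\le1$ this is immediate, since the other terms are bounded and $\varepsilon_\tau\ge e^{-1}$. Let $\tau>1$. From (2.1), (3.2) and $e^{-\tau}\le\varepsilon_\tau$ we get

$$e^\tau(I-T)\hat x^s(\tau)=a(u-x)-s\dot x+O(\varepsilon_\tau),\qquad\hat x^s(\tau)=x+O(\varepsilon_\tau^{3/2}).$$

The same formulas hold for $t$ at time $\tau+h$. Thus $V=e^\tau[(I-T)\hat x^s(\tau)-(I-T)\hat x^t(\tau+h)]$ satisfies

$$V=a(1-e^{-h})u-a(x-y)-s\dot x+t\dot y+O(|h|\varepsilon_\tau^{1/2}+\varepsilon_\tau).$$

In particular, $\|V\|\lesssim|h|+\varepsilon_\tau^{1/2}$. Monotonicity now gives $\langle V,x-y\rangle\ge-O(\varepsilon_\tau h^2+\varepsilon_\tau^2)$.

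The remainder in $V$ contributes at most $\frac12\|x-y\|^2+O(\varepsilon_\tau h^2+\varepsilon_\tau^2)$ to this inner product. By (3.4), replacing $1-e^{-h}$ by $h$ costs $O(\varepsilon_\tau h^2)$. Finally, $a\ge2$ and

$$\langle s\dot x-t\dot y,x-y\rangle=\partial_\tau\Phi+(s-t)\partial_h\langle x,y\rangle.$$

These facts prove (3.5).

**Step 4.** We estimate the error in mean square.

Fix an integer $\tau_0\ge1$ and put

$$\varepsilon=e^{-p\tau_0},\qquad\ell=\varepsilon^{3/(12-\gamma)},\qquad w(\tau)=e^{-|\tau-\tau_0|}.$$

Then $\sqrt\varepsilon\le\ell\le1$ and $\varepsilon\ell^{\gamma/6}=\sqrt\varepsilon\,\ell^2$. Define

$$X_s=wx^s,\qquad\eta_s=\int w^2\langle u,x^s\rangle\,d\tau,\qquad K_{st}(h)=\langle X_s,U_hX_t\rangle_2.$$

Since $p<1$, we have $\int w^2\varepsilon_\tau^j\,d\tau\lesssim\varepsilon^j$ for $j=1,2$. Hence $\|X_{s_0}\|_2\lesssim\varepsilon$ and $\|X_s'\|_2\lesssim\sqrt\varepsilon$. By dominated convergence, $X_s\in W^{1,2}$ and $\eta_s$ depend continuously on $s$.

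Multiply (3.5) by $W=w(\tau)w(\tau+h)$ and integrate by parts. Here $|\partial_\tau W|\le2W$, $|\partial_hW|\le W$ and $2|\Phi|\le(\|x\|+\|y\|)^2$. Moreover,

$$\tfrac32\|x-y\|^2-(\|x\|+\|y\|)^2-\|x\|\|y\|\ge\tfrac14\|y\|^2-36\|x\|^2.$$

Using also $e^{-|h|}\le w(\tau+h)/w(\tau)\le e^{|h|}$ and (3.4), we obtain

$$\tfrac1{12}\|X_t\|_2^2+(s-t)K_{st}'(h)\le ah(\eta_s-\eta_t)+O\big(\|X_s\|_2^2+\varepsilon h^2+\varepsilon^2\big).\tag{3.6}$$

Thus Lemma 2.4 applies with

$$m_s=M\big(\|X_s\|_2^2+\ell|\eta_s-\eta_{s_0}|+\varepsilon\ell^2\big),$$

where $M$ is a large constant independent of $\tau_0$.

Take $s=s_0$ in (3.6). Average over $h\in[0,\ell]$ or over $h\in[-\ell,0]$, choosing the interval on which $h(\eta_{s_0}-\eta_t)\le0$. This gives

$$m_t\lesssim\varepsilon\ell^2+\ell^{-1}\sum_\pm|\langle U_{\pm\ell}X_t-X_t,X_{s_0}\rangle_2|.$$

By Lemma 2.4, the number $\Delta=(\int m_t\,d\nu)^{1/2}$ satisfies $\Delta^2\lesssim\varepsilon\ell^2+\sqrt\varepsilon\,\ell\Delta$. Therefore

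$$\int m_t\,d\nu\lesssim\varepsilon\ell^2.\tag{3.7}$$

**Step 5.** We pass to the maximum in time.

For each $t$, choose $\tau_1\in[\tau_0-1,\tau_0]$ with $\|x^t(\tau_1)\|\lesssim\|X_t\|_2$. Let $\tau_2\in[\tau_0,\tau_0+1]$. Integrate (3.5), with $s=s_0$, over $[\tau_1,\tau_2]$, and average over $|h|\le\ell$.

The integral of $\langle u,x-y\rangle$ differs from its value at $h=0$ by $O(\varepsilon|h|)$. Since $h$ has mean zero, this term contributes $O(\varepsilon\ell^2)$. At the two endpoints, (3.4) gives $\|x\|\lesssim\varepsilon$ and $\|y-x^t(\tau)\|\lesssim\sqrt\varepsilon\,\ell$. As $t\ge s_*$, it follows that

$$\max_{[\tau_0,\tau_0+1]}\|x^t\|^2\lesssim m_t+\ell^{-1}\sup_J\Big|\int_JF_t\,d\tau\Big|.\tag{3.8}$$

Here $J$ ranges over the subintervals of $J_0=[\tau_0-1,\tau_0+1]$, and

$$F_t(\tau)=\langle x^{s_0}(\tau),x^t(\tau+\ell)-x^t(\tau-\ell)\rangle.$$

Let $\phi:J_0\to[-1,1]$ be measurable, and put $Z=1_{J_0}\phi\,x^{s_0}/w$. Then $\|Z\|_2\lesssim\varepsilon$ and

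$$\int_{J_0}\phi F_t\,d\tau=\langle U_\ell X_t-U_{-\ell}X_t,Z\rangle_2+O(\varepsilon\ell\|X_t\|_2).$$

Take sines and cosines for $\phi$. Lemma 2.4 and (3.7) show that the Fourier coefficients of $F_t$ on $J_0$ satisfy $\int|\widehat F_t(j)|\,d\nu(t)\lesssim\varepsilon\ell^3$, uniformly in $j$.

The coefficients of $1_J$ are $O(1/(1+|j|))$, and $|F_t|\lesssim\varepsilon$ on $J_0$. Parseval's identity, with the Cauchy–Schwarz inequality for the tail, gives

$$\sup_J\Big|\int_JF_t\,d\tau\Big|\lesssim\sum_{|j|\le\ell^{-6}}\frac{|\widehat F_t(j)|}{1+|j|}+\varepsilon\ell^3.$$

Substituting in (3.8) and integrating, we find

$$\int\max_{[\tau_0,\tau_0+1]}\|x^t\|^2\,d\nu(t)\lesssim\tau_0\varepsilon\ell^2.$$

Multiply by $e^{2q\tau_0}$ and sum over $\tau_0$. The series converges by (3.1), which proves the theorem. □

**Theorem 3.2** *Let $a\ge2$, $p,s_0\in(0,1]$ and $D\in[0,1]$. Let $E\subset(0,1]$ have upper box dimension at most $D$. Then there are a firmly nonexpansive $T:\ell^2\to\ell^2$ with a fixed point and a constant mapping $f$ such that, under (1.2) and for every initial point,*

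$$\|x_n^{s_0}-x^*\|=O(n^{-p}),\qquad\operatorname{ord}(s_0)=p,$$

*and*

$$\operatorname{ord}(s)\le pQ(D)\quad\text{for all }s\in E\setminus\{s_0\}.$$

*Proof* Steps 1–4 produce a large error at one time $N$. In these steps we fix $d\in(0,1]$ and a set $E_0\subset(0,1]$ at positive distance from $s_0$, such that

$$\sup\Big\{\sum_i(t_{i+1}-t_i)^d:\ t_1<\dots<t_j\text{ in }E_0\Big\}<\infty.\tag{3.9}$$

Put $\beta=1/(1+3d)$ and $\gamma=1-\beta=3d\beta$. Fix $0<\kappa<\gamma$, and let $g=d\beta(1+\kappa)<1/2$. For a large integer $N$, define

$$\varepsilon=N^{-p},\qquad\omega=\varepsilon^{-1/(4-g)},\qquad\delta=\sqrt\varepsilon/\omega.$$

Then

$$\delta^2\omega^2=\delta\omega^{g/2-1}=\varepsilon,\qquad\omega\le\varepsilon^{-2/7},\qquad\delta\ge\varepsilon^{11/14}.\tag{3.10}$$

**Step 1.** We construct stationary curves.

Given $R>0$, we claim that there are positive constants $\Lambda,L,c_1$, independent of $N$, with the following property. For large $N$ and every $\Lambda/\omega$-separated set $S\subset E_0$, there are smooth curves $Y_s$, $s\in S\cup\{s_0\}$, in a separable real Hilbert space $\mathcal K$ such that:

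(i) $k_{st}(h)=\langle Y_s(\tau),Y_t(\tau+h)\rangle$ is independent of $\tau$;

(ii) for $s\in S$ and $0\le j\le3$, we have $\|Y_s\|\ge c_1$, $\|Y_s^{(j)}\|\le1$ and $\|Y_{s_0}^{(j)}\|\le L\omega^{g/2-1}\le1$;

(iii) $-\omega(s-t)k_{st}'(h)\ge R-Lh^2$ for $s\ne t$ and all $h\in\mathbb R$.

List $S$ as $t_1<t_2<\cdots$, and put $\rho_{t_j}=\sum_{i<j}(\omega(t_{i+1}-t_i))^d$. Take $\Lambda\ge1$. For $s>t$ in $S$, the numbers $r=\omega(s-t)$ and $\rho=\rho_s-\rho_t$ satisfy

$$\Lambda^d\le r^d\le\rho\le r,\qquad\rho\lesssim\omega^d.\tag{3.11}$$

By Lemma 2.5 and Bochner's theorem, there are smooth maps $V$ and $Z$ into mutually orthogonal separable Hilbert spaces with

$$\langle V(\rho,\tau),V(\rho',\tau+h)\rangle=k(\rho-\rho',h),\qquad\langle Z(\tau),Z(\tau+h)\rangle=e^{-h^2/2}.$$

For instance, take characters in the $L^2$ spaces of the two spectral measures. Each derivative of these maps has constant norm. Define

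$$Y_s=c_2\big(V(\rho_s,\cdot)+\operatorname{sgn}(s-s_0)c_3\omega^{-g/2}Z\big)\quad(s\in S),\qquad Y_{s_0}=L_0\omega^{g/2-1}Z'.$$

Then (i) holds. So does (ii), for small $c_2>0$, any $c_3\in(0,1]$, and suitable $c_1$ and $L$.

Since $k_{st}(h)=k_{ts}(-h)$, it suffices to check (iii) for one ordering of each pair. For $s>t$ in $S$,

$$k_{st}'(h)=c_2^2\big(\partial_hk(\rho,h)\pm c_3^2\omega^{-g}he^{-h^2/2}\big).$$

By (3.11), $\omega^{-g}\lesssim\rho^{-\beta(1+\kappa)}$. Hence, for small $c_3$, throughout the region of (2.4) we have

$$-rk_{st}'(h)\gtrsim r|1+ih|^{-\beta}\rho^{-\beta(1+\kappa)}\ge|1+ih|^{-\beta}\Lambda^{\gamma-\beta\kappa}.$$

Choose $\Lambda$ so large that this region contains $|h|\le1$ and that $-rk_{st}'\ge R$ there. In the rest of the region, $-rk_{st}'\ge0$.

Outside the region, $|h|>1$ and $|1+ih|^\gamma>c\rho^\beta\ge cr^{\gamma/3}$. Thus $r\lesssim|h|^3$, and $r|k_{st}'(h)|\lesssim h^2$. This proves (iii) for these pairs when $L$ is large.

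For $s\in S$ and $t=s_0$, we have

$$-\omega(s-s_0)k_{ss_0}'(h)=c_2c_3L_0|s-s_0|(1-h^2)e^{-h^2/2}\ge c_2c_3L_0|s-s_0|(1-2h^2).$$

Choosing $L_0$ and then $L$ large proves the claim.

**Step 2.** We prescribe the orbits.

Work in $\mathbb R\oplus\mathcal K$, with $f\equiv u=(1,0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Put

$$y_s(\tau)=\delta\chi(\tau-\log N)Y_s(\omega\tau),\qquad z_s(n)=\big(Pn^{-p},y_s(\log n)\big),$$

where $P$ is a large constant. For real $n\ge1$, define

$$A_s(n)=s\big(z_s(n)-z_s(n+1)\big)+\frac an\big(u-z_s(n+1)\big),$$

$$B_s(n)=z_s(n+1)+\frac an\big(z_s(n+1)-u\big).$$

The equation $T(A_s(n)+B_s(n))=B_s(n)$ says exactly that $z_s$ satisfies (2.1) at step $n$.

For integer $n$, call $(s,n)$ *admissible* if either $s\in S$ and $N^{3/5}\le n\le N$, or $s=s_0$ and $n\ge n_0$. The constants will be chosen in the order $R$, then $(\Lambda,L,c_1)$, then $P$, then $n_0$. Finally $N$ is taken large.

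**Step 3.** We verify the hypothesis of Lemma 2.2.

In this step, implicit constants depend only on $a$, $p$ and $\chi$. Let $(s,n)$ and $(t,m)$ be admissible, with $m\ge n$. Put $\tau=\log n$, $h=\log(m/n)$ and $\bar h=\min\{h,1\}$. Split

$$n\langle A_s(n)-A_t(m),B_s(n)-B_t(m)\rangle=\Gamma_0+\Gamma_1$$

into the contributions of $\mathbb R$ and $\mathcal K$. We must show that $\Gamma_0+\Gamma_1\ge0$.

The scalar component $B^0$ of $B_s$ is independent of $s$, and $-dB^0/dn\asymp Pn^{-p-1}$ for large $P$. The scalar component of $A_s$ satisfies

$$-dA_s^0/dn=an^{-2}+O(Pn^{-p-2}),\qquad|A_s^0(m)-A_t^0(m)|\le Pm^{-p-1}.$$

For $n_0$ large in terms of $P$, it follows that $B^0(n)-B^0(m)\asymp Pn^{-p}\bar h$ and $n(A_s^0(n)-A_s^0(m))\asymp\bar h$. Young's inequality gives $c_4=c_4(a,p)>0$ such that

$$\Gamma_0\ge c_4Pn^{-p}\bar h^2-1_{\{s\ne t\}}O(P^3n^{-3p}).\tag{3.12}$$

Let $\mathcal A_s(\tau)$ and $\mathcal B_s(\tau)$ be the $\mathcal K$-components of $nA_s(n)$ and $B_s(n)$, where $n=e^\tau$. Explicitly,

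$$\mathcal A_s=-s\int_0^1\frac n{n+v}\,y_s'(\log(n+v))\,dv-ay_s(\log(n+1)),\qquad\mathcal B_s=\Big(1+\frac an\Big)y_s(\log(n+1)).\tag{3.13}$$

In this notation,

$$\Gamma_1=\big\langle\mathcal A_s(\tau)-e^{-h}\mathcal A_t(\tau+h),\ \mathcal B_s(\tau)-\mathcal B_t(\tau+h)\big\rangle.$$

*Case 1: $s=t=s_0$.* If $n\ge e^3N$, then $\Gamma_1=0$. Otherwise $\varepsilon\lesssim n^{-p}$. By (ii) and (3.10), $\|y_{s_0}^{(j)}\|\lesssim L\varepsilon\omega^j$ for $j\le2$. Thus (3.13) gives

$$|\Gamma_1|\lesssim L^2\varepsilon^2\omega^3\bar h^2\lesssim L^2n^{-p}\bar h^2.$$

For large $P$, this is dominated by (3.12).

In the remaining cases at least one weight lies in $S$. Hence $n\le N$ and $n^{-p}\ge\varepsilon$.

*Case 2: $h>1$.* By (3.13), $|\Gamma_1|\lesssim\delta^2\omega\le\varepsilon$. For large $n_0$, (3.12) gives $\Gamma_0\ge\frac12c_4P\varepsilon$, which suffices when $P$ is large.

*Case 3: $h\le1$.* Now $N^{3/5}/e\le n\le m\le eN$. For large $N$, we have $n\ge\omega^2$, and the cutoff equals $1$ at all relevant times. Apply the mean value theorem to (3.13) and to its derivative, using $\|y_s^{(j)}\|\le\delta\omega^j$ for $j\le3$. On $[\tau,\tau+h]$ this gives

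$$\|(\mathcal A_s+sy_s')^{(j)}\|\lesssim\delta\omega^j,\qquad\|(\mathcal B_s-y_s)^{(j)}\|\lesssim\delta\omega^{j-1}\qquad(j=0,1),\tag{3.14}$$

and the same bounds hold for $t$.

If $s=t$, put $v(\tau)=y_s(\tau)-y_s(\tau+h)$. By (i), $\langle v',v\rangle=0$. Also $\|v\|\le\delta\omega h$ and $\|v'\|\le\delta\omega^2h$. Therefore

$$\Gamma_1=\langle-sv'+O(\delta\omega h),\ v+O(\delta h)\rangle=O(\varepsilon h^2),$$

which is again dominated by (3.12).

If $s\ne t$, then (i) and (3.14) yield

$$\Gamma_1=-\delta^2\omega(s-t)k_{st}'(\omega h)+O\big(\delta^2(1+\omega h)\big).$$

By (iii), there is $M_0=M_0(a)$ such that

$$\Gamma_1\ge(R-M_0)\delta^2-(L+M_0)\varepsilon h^2.$$

Take $R=M_0+1$ and $c_4P\ge L+M_0$. The remaining error in (3.12) is $O(P^3\varepsilon^{9/5})$. By (3.10), this is $o(\delta^2)$ as $N\to\infty$. Hence $\Gamma_0+\Gamma_1\ge0$ in this case too.

Lemma 2.2 now provides a firmly nonexpansive $T$ for which $z_s$ satisfies (2.1) at every admissible step. Since $A_{s_0}(n)$ and $B_{s_0}(n)$ tend to $0$, continuity gives $T0=0$.

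**Step 4.** We estimate the actual iterates, starting from $x_1=0$.

By (2.2), they all have norm at most $1$. The same inequality shows that $\|x_n^{s_0}-z_{s_0}(n)\|$ is multiplied by at most $n/(n+2)$ at each step $n\ge n_0$. It is therefore $O(n^{-2})$. Consequently $\sup_nn^p\|x_n^{s_0}\|$ is bounded independently of $N$ and $S$, and $n^p\|x_n^{s_0}\|\to P$.

Let $s\in S$, and let $t\in(0,1]$ satisfy $|t-s|\le c_1/(2\omega)$. For large $N$ and $N^{3/5}\le n\le N$,

$$n\|z_s(n+1)-z_s(n)\|\le P\varepsilon^{3/5}+\delta\omega\le2\delta\omega.$$

By (2.2), the numbers $e_n=\|z_s(n)-x_n^t\|$ satisfy

$$\big(e_{n+1}-\tfrac12c_1\delta\big)_+\le\frac n{n+2}\big(e_n-\tfrac12c_1\delta\big)_+.$$

Hence $e_N\le\frac12c_1\delta+O(N^{-4/5})$. Since $\delta\ge N^{-11/14}$ and $\|z_s(N)\|\ge c_1\delta$, we conclude that $\|x_N^t\|\ge c_1\delta/4$ for large $N$.

Choose a maximal $c_1/(2\omega)$-separated subset of $E_0$. List it in increasing order and sort its indices by their residues modulo $\lceil2\Lambda/c_1\rceil$. Each class is $\Lambda/\omega$-separated. Take the orthogonal direct sum of the problems built for these classes. It has $T0=0$ and satisfies

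$$\|u\|\le M,\qquad\|x_n^{s_0}\|\le Mn^{-p}\quad(n\ge1),\qquad\|x_N^t\|\ge\frac{c_1}4N^{-p(\frac12+\frac1{4-g})}\quad(t\in E_0),\tag{3.15}$$

where $M$ and $c_1$ are independent of $N$.

**Step 5.** We combine infinitely many times $N$.

Put $E_j=\{s\in E:|s-s_0|\ge1/j\}$. If $D=1$, take $d_j=1$, for which (3.9) is immediate. If $D<1$, take $d_j\in(D,1]$ with $d_j\to D$. For $D<d'<d_j$, a finite increasing sequence in $E$ has $O(2^{id'})$ gaps longer than $2^{-i}$. Summing over $i$ proves (3.9) for $(E_j,d_j)$.

Choose allowed values $\kappa_j\to0$. The corresponding exponents in (3.15) satisfy

$$q_j=p\Big(\frac12+\frac1{4-g_j}\Big)\longrightarrow p\Big(\frac12+\frac{1+3D}{4+11D}\Big)=pQ(D).$$

Let $M_j$ and $c_{1,j}$ be the constants in (3.15), and put $\lambda_j=2^{-j}/M_j$. Choose $N_j\ge j$ large enough for the construction and such that $\lambda_jc_{1,j}/4\ge N_j^{-1/j}$. Denote the resulting problems by $(T_j,u_j)$.

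On the direct sum of their spaces, which is isometric to $\ell^2$, define

$$T\big((v_j)_j\big)=\big(\lambda_jT_j(v_j/\lambda_j)\big)_j,\qquad f\equiv(\lambda_ju_j)_j.$$

Since $T_j0=0$, the mapping $T$ is well defined. It is firmly nonexpansive and fixes $0$. The iteration from $0$ splits into its components, so $\|x_n^{s_0}\|\le n^{-p}$, and hence $x^*=0$. The first component shows that $\operatorname{ord}(s_0)=p$.

Every $s\in E\setminus\{s_0\}$ satisfies $\|x_{N_j}^s\|\ge N_j^{-q_j-1/j}$ for all large $j$. Thus $\operatorname{ord}(s)\le pQ(D)$. By Lemma 2.1, changing the initial point changes the iterates by $O(1/n)$, which preserves all the assertions. □

**Corollary 3.3** *Assume (1.2), and suppose that some weight has order at least $p\in(0,1]$.*

(1) *Lebesgue-almost every weight has order at least $23p/30$.*

(2) *For $3p/4\le q\le23p/30$,*

$$\dim_H\{s\in(0,1]:\operatorname{ord}(s)\le q\}\le\frac{8q-6p}{17p-22q}.$$

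*For every $a\ge2$ and all such $p$ and $q$, each bound is attained with a constant $f$ and a firmly nonexpansive mapping of $\ell^2$.*

*Proof* For (1), apply Theorem 3.1 to normalized Lebesgue measure on $[1/j,1]$ for every $j\ge2$.

The right side in (2) is the number $D$ with $q=pQ(D)$. If the dimension exceeded $D$, Lemma 2.3 would give a $D'$-measure on the set, for some $D'\in(D,1)$. Almost every weight for that measure would have order at least $pQ(D')>q$, a contradiction.

Theorem 3.2 with $E=(0,1]$ gives equality almost everywhere in (1). For equality in (2), take a set $E$ whose Hausdorff and box dimensions both equal $D$: a point other than $s_0$, a self-similar Cantor set, or an interval. □

For example, take $p=1$, $s_0=1/2$ and $E=(0,1]$ in Theorem 3.2. The midpoint rule of [2] then has error $O(1/n)$, while every other constant weight has order at most $23/30$.

## 4 Application

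### 4.1 A random choice of the weight

For a given problem, let $p^*=\sup_s\operatorname{ord}(s)$. The next result identifies the largest fraction of $p^*$ that can be guaranteed by a constant weight chosen without knowledge of the problem.

**Theorem 4.1** *Assume (1.2).*

(1) *On every problem, a weight drawn uniformly from $(0,1)$ has order at least $\frac{23}{30}p^*$ almost surely.*

(2) *For every probability distribution on $(0,1]$, there is a problem in $\ell^2$ with $p^*=1$ on which the sampled weight has order at most $\frac{23}{30}$ almost surely.*

(3) *For every finite set of weights, there is a problem in $\ell^2$ with $p^*=1$ on which all of them have order at most $\frac34$.*

*Proof* Part (1) is trivial if $p^*=0$. Otherwise it follows from Corollary 3.3 by letting $p$ increase to $p^*$ along a sequence. For (2), choose $s_0$ that is not an atom of the distribution, and apply Theorem 3.2 with $p=1$ and $E=(0,1]$. For (3), apply it with $p=1$, $D=0$ and $s_0$ outside the given set. □

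Thus one random weight has a strictly better guarantee than the best of any finite list fixed in advance.

### 4.2 Systems of variational inequalities and $K$-mappings

In [3], the rule is applied to $G=P_C(I-\lambda_NA_N)\cdots P_C(I-\lambda_1A_1)$, where $A_i$ is $\delta_i$-inverse-strongly monotone and $0<\lambda_i<2\delta_i$. It is also applied to the $K$-mapping, which is the composition of the relaxations $(1-\lambda_i)I+\lambda_iT_i$ of strict pseudocontractions.

**Theorem 4.2** *Under (1.2), Corollary 3.3 holds for the iterations in [3, Theorems 4.1 and 4.5]. Its bounds are attained in $\ell^2$ within each of these two classes.*

*Proof* In both settings the iterated mapping is nonexpansive and has a fixed point, so the bounds apply. Let $T$ be an example from Theorem 3.2, and let $C=\ell^2$.

The mapping $A_1=I-T$ is $1$-inverse-strongly monotone. Taking $\lambda_1=1$ and $A_i=0$ for $i>1$ gives $G=T$. Similarly, take $T_1=2T-I$, $T_i=I$ for $i>1$, and all $\lambda_i=1/2$. These mappings are nonexpansive, and $K=T$. □

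The bounds also apply to the projected gradient rule in [3, Theorem 4.3] under (1.2). We do not claim that they are sharp for that smaller class, or in a fixed finite dimension.

## References

1. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
2. Xu, HK, Alghamdi, MA, Shahzad, N: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
3. Ke, Y, Ma, C: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
4. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
5. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
6. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
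7. Boţ, RI, Nguyen, DK: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852
8. Dumitru, N, Leuştean, L: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798
9. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
10. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
11. Song, Y, Liu, X: Convergence comparison of several iteration algorithms for the common fixed point problems. Fixed Point Theory Appl. **2009**, 824374 (2009)
12. Aibinu, MO, Kim, JK: On the rate of convergence of viscosity implicit iterative algorithms. Nonlinear Funct. Anal. Appl. **25**, 135-152 (2020)
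13. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Jpn. **27**, 640-665 (1975)
14. Golse, F, Lions, PL, Perthame, B, Sentis, R: Regularity of the moments of the solution of a transport equation. J. Funct. Anal. **76**, 110-125 (1988)
15. Kaufman, R: On Hausdorff dimension of projections. Mathematika **15**, 153-155 (1968)
16. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
17. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491
18. Chung, KL: On a stochastic approximation method. Ann. Math. Stat. **25**, 463-483 (1954)
19. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
20. Mattila, P: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
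21. Feller, W: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley, New York (1971)
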